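# Global linearization of asymptotically stable skew products and the obstruction from closed orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kvalheim and Sontag, and subsequently Jongeneel, linearized asymptotically stable equilibria without assuming hyperbolicity. We pass from equilibria to compact attractors, for systems in skew-product form that are locally Lipschitz off the attractor. Suppose that the attractor is finite-dimensional and has no closed orbits (equilibria or periodic orbits). Then the rest of its basin is conjugate to an open part of a linear flow. If the system is a flow, the entire basin is conjugate to the entire linear flow. The same holds when closed orbits are present, provided that those of bounded period form no continuous family and the fibre dimension is not 4 or 5. The condition on families cannot be dropped. In every fibre dimension $n\ge 6$ we construct a locally Lipschitz system with an exponentially stable resonant two-torus that is not even locally linearizable.

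## I. Introduction

Much of applied Koopman theory searches for coordinates in which a nonlinear system is linear on a whole basin of attraction [1]. For equilibria, such coordinates exist without hyperbolicity. Building on [2], Kvalheim and Sontag showed that a complete vector field is conjugate to $\dot y=-y$ on the basin of any asymptotically stable equilibrium [3]. Jongeneel allowed a discontinuity at the equilibrium and obtained the conjugacy outside an arbitrarily small ball [4]. That note closes by asking for an extension to general attractors $A$, with $\dot x=-\partial_x d(x,A)^2$ as a candidate canonical system.

For attractors with nontrivial dynamics, the conjugacy theorems we know of rely on the linearized equation. They assume normal hyperbolicity [5], [6] or, for time-varying systems, a dichotomy [7]. Without such assumptions there are linearizing embeddings into spaces of larger dimension [8], and there is a parametric theorem for families of equilibria [9].

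Our running example is the quasi-periodically forced system
$$\dot\theta=\omega,\qquad \dot y=f(\theta,y),\qquad (\theta,y)\in\mathbb T^2\times\mathbb R^n, \tag{1}$$
where $\omega\neq0$ and $\mathbb T^2\times\{0\}$ is asymptotically stable. We want a change of variables $z=h(\theta,y)$ that gives $\dot z=-z$. Some skew-product structure is unavoidable in this question, since the target system has an asymptotic phase and so does anything conjugate to it.

We show that $h$ exists, for every $n$, when $\omega$ has irrational slope. When the slope is rational and $n\geq 6$, it need not exist (Theorem III.1). Our main result, Theorem II.2, replaces the irrational torus by any finite-dimensional compact flow without continuous families of closed orbits of bounded period. If closed orbits are present, we need $n\notin\{4,5\}$. As in [4], no regularity is imposed at the attractor and time is not reparametrized.

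The argument for equilibria does not carry over. It identifies a level set of a Lyapunov function with a sphere, whereas here every *slice* of the level set would have to be a sphere. This fails even for $\dot\theta=1$, $\dot y=-y$ with $y$ scalar. The function
$$V(\theta,y)=y^2\exp\big(3\sin(\theta+\ln|y|)\big)$$
satisfies $\dot V=-2V$, yet $\{V(\theta,\cdot)=1\}$ has two points for $\theta=0$ and six for $\theta=\pi$.

We therefore deform the system itself. We add damping in pulses that are rare enough to preserve stability at every gain, but that act on every orbit. The stability estimate is a dwell-time argument, as for switched systems [10]. The pulses are placed by a variant of the long thin covers of [11], [12]. The principle that pseudo-isotopy obstructions concentrate on closed orbits goes back to Farrell and Jones [13].

*Notation.* The flow on $A$ is written $\theta\cdot t$. A *closed orbit* is an equilibrium or a periodic orbit. The set
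$$P_T:=\{\theta\in A:\theta\cdot t=\theta\text{ for some }0<t\le T\}$$
is compact and invariant. For a Euclidean vector bundle $\pi:E\to A$ we identify $A$ with the zero section. We put $E^\times:=E\setminus A$, $r(x):=\ln\|x\|$, $D_a:=\{\|x\|\le e^a\}$, $D:=D_0$ and $S:=\{\|x\|=1\}$. A map $h$ is *fibre-preserving* when $\pi\circ h=\pi$. By $\dim$ we mean covering dimension.

## II. Main result

Let $A$ be a compact metric space with a flow, and let $E\to A$ be a Euclidean vector bundle of rank $n\ge1$. Fix a flow $\Pi$ on $E$ by linear isometries $\Pi^t:E_\theta\to E_{\theta\cdot t}$. One may think of $E=A\times\mathbb R^n$ with $\Pi^t(\theta,y)=(\theta\cdot t,y)$, or of parallel transport in a normal bundle. The canonical system is
$$\Lambda^t:=e^{-t}\,\Pi^t .$$

A *field* is a continuous fibre-preserving map $f$ from an open subset of $E$ to $E$ that is Lipschitz along fibres, uniformly on compact sets. Its solutions are the curves $\Pi^ty(t)$ with
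$$\dot y=\Pi^{-t}f(\Pi^ty),\qquad y\in E_\theta . \tag{2}$$
On a product bundle this reads $\dot y=f(\theta\cdot t,y)$. The field $-x$ generates $\Lambda$.

We call a fibre-preserving map $f$ of class $C^k$ when the right-hand side of (2) is $C^k$ in $(t,y)$, with derivatives jointly continuous in $(\theta,t,y)$. The same convention applies to real functions, and *smooth* means $C^\infty$. Convolution in $(t,y)$, with a kernel depending only on $t$ and $\|y\|$, approximates compactly supported continuous maps by smooth ones. We refer to this as mollifying.

**Assumption II.1** (Stable skew product). *The semiflow $\varphi$ is defined on an open neighbourhood $U$ of $A$ in $E$ and restricts to the given flow on $A$. There is a field $f$ on $U\setminus A$ such that every trajectory is a solution of $f$ until it reaches $A$. The set $A$ is asymptotically stable, with basin $B$.*

When $A$ is a point, this includes the finite-time stable systems of [4].

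**Theorem II.2** (A global Hartman-Grobman theorem for skew products, without hyperbolicity). *Let Assumption II.1 hold, together with one of the following.*

*(I) We have $\dim A<\infty$, and for every $T>0$ each connected component of $P_T$ is a single orbit. If $A$ contains a closed orbit, then $n\notin\{4,5\}$.*

*(II) The flow on $A$ has a minimal factor that is not a closed orbit.*

*Then there is a fibre-preserving open embedding $h:B\setminus A\to E^\times$ such that*
$$h\circ\varphi^t(x)=\Lambda^t\circ h(x)\qquad\text{whenever }\varphi^t(x)\notin A. \tag{3}$$
*Moreover:*

*(a) If no trajectory in $B\setminus A$ reaches $A$ in finite time, then $h$ extends by the identity on $A$ to an open embedding $B\to E$. If $\varphi$ is a flow on $B$, this is a homeomorphism onto $E$.*

*(b) If $f$ is $C^k$, with $1\le k\le\infty$, then $h$ and $h^{-1}$ are $C^k$ off $A$.*

The condition on $P_T$ holds whenever $A$ has only countably many closed orbits. Indeed, by Sierpiński's theorem a continuum has no nontrivial partition into countably many closed sets.

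For the proof, let $\mathfrak X$ be the set of fields on $E^\times$ that satisfy $\|f(x)\|\le K\|x\|$ for some $K$. We give it the topology of uniform convergence on compact sets. Along such a field $|\dot r|\le K$, so it generates a flow $\varphi_f$ on $E^\times$ that extends to $E$. By Grönwall's inequality, $\varphi_f$ depends continuously on $f$, uniformly on compact subsets of $\mathbb R\times E^\times$. Since $\varphi_f^t$ maps fibres homeomorphically onto fibres, an inclusion $\varphi_f^t(D_a)\subseteq D_b$ need only be checked on the boundary of $D_a$.

Call $f\in\mathfrak X$ *trapping* if, for some $L>0$, we have $\varphi_f^t(D)\subseteq\operatorname{int}D$ for all $t\in[L,2L]$, and hence for all $t\ge L$. The trapping fields form an open set $\mathcal T\subseteq\mathfrak X$. Write $\Omega(f)$ for the union of the orbits that meet $S$. Call $f$ *$c$-stable* if
$$r(\varphi_f^t(x))\le r(x)+c-t\qquad\text{for all } t\ge0,\ x\in E^\times .$$
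Such a field is trapping, with $\Omega(f)=E^\times$.

We need four lemmas. The first adapts the crossing-time construction of [2], [3].

**Lemma II.3** (Continuation). *If $f$ and $g$ are joined by a path in $\mathcal T$, then their flows are conjugate by a fibre-preserving homeomorphism $\Omega(f)\to\Omega(g)$ between open sets. If $f$ and $g$ are $C^k$, it can be taken to be a $C^k$ diffeomorphism.*

*Proof.* Fix $f\in\mathcal T$ and first let $g$ be close to $f$. By compactness there is an $\eta>0$ with $\varphi_f^t(D_\eta)\subseteq\operatorname{int}D_{-\eta}$ for $t\in[L,2L]$, and hence for $t\ge L$. Take a smooth nondecreasing $\chi:\mathbb R\to[-1,1]$ such that $|\chi(a)|<1$ exactly when $|a|<\eta$. Set
$$V(x):=\int_{-L}^{L}\chi\big(r(\varphi_f^t(x))\big)\,dt,\qquad \Sigma:=V^{-1}(0).$$

If $r(\varphi_f^{-L}(x))<\eta$, the integrand equals $-1$ on $[0,L]$ and is below $1$ near $-L$, so $V(x)<0$. Likewise, $r(\varphi_f^{L}(x))>-\eta$ implies $V(x)>0$. Therefore
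$$r\circ\varphi_f^{-L}>0>r\circ\varphi_f^{L}\ \text{ on }\Sigma,\qquad V\circ\varphi_f^{-2L}>0>V\circ\varphi_f^{2L}\ \text{ on }S. \tag{4}$$
It also follows that $\Sigma$ is compact and that the derivative of $V$ along $f$ equals $-2$ on $\Sigma$.

The function $V$ is locally Lipschitz along fibres. For $g$ close to $f$, it is thus strictly decreasing along $g$ near $\Sigma$, and (4) holds with $g$ in place of $f$. So an orbit of $g$ meets $\Sigma$ if and only if it meets $S$. It then does so exactly once, at a time that depends continuously on the initial point. In particular, $\Omega(g)$ is open.

The conjugacy is $\varphi_f^t(z)\mapsto\varphi_g^t(z)$ for $z\in\Sigma$. It is fibre-preserving because both flows cover the flow on $A$. If $f$ and $g$ are $C^k$, then so are $V$ and, by the implicit function theorem, both crossing times.

The conjugacy class is thus locally constant along a path. For the $C^k$ statement, first approximate the path by a path of smooth fields in $\mathcal T$, by cutting off and mollifying. ∎

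The next lemma needs no hypothesis on $A$ or $n$. It uses the classical method of fundamental domains.

**Lemma II.4** (Sampled linearization). *Let Assumption II.1 hold. For every sufficiently large $T$ there is a smooth $\hat f\in\mathfrak X$ whose flow satisfies $\hat\varphi^T=\Lambda^T$ and, for some $c$,*
$$|r(\hat\varphi^t(x))-r(x)+t|\le c\qquad\text{for all }t\in\mathbb R,\ x\in E^\times. \tag{5}$$
*There is also a fibre-preserving open embedding $h_1:B\setminus A\to E^\times$ that takes $\varphi$ to $\hat\varphi$, has properties (a) and (b), and whose image meets every orbit of $\hat\varphi$ in $E^\times$.*

*Proof.* Rescale the norm so that $D_1\subseteq B$. The set $D_1$ is attracted uniformly, and its forward orbit $W$ is compact.

Every maximal solution in $B\setminus A$ meets $S$. This is clear for points outside $D$. Suppose that the backward solution from $x\in D\setminus A$ stays in $D$. Lyapunov stability keeps it away from $A$, so it exists for all negative times. Then $x\in\varphi^t(D)$ for all $t\geq0$, which contradicts uniform attraction.

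*Cutting off.* Choose $a>1$ such that trajectories from $D_{-a}$ stay in $D_{-1}$. Multiply $f$ by a smooth function that has compact support in $B\setminus A$ and equals $1$ near $W\setminus\operatorname{int}D_{-a}$. Call the result $g\in\mathfrak X$. Trajectories of $f$ and $g$ that start in $D_1$ agree until they enter $D_{-a}$. Afterwards both stay in $D_{-1}$, since every excursion of $g$ from $D_{-a}$ follows $f$.

Hence $g$ is trapping, and $f$ and $g$ have the same orbit segments with both endpoints in $\{|r|<1\}$. The rule $\varphi^t(z)\mapsto\varphi_g^t(z)$, for $|r(z)|<1$, is therefore well defined and injective on $B\setminus A$. Locally it equals $\varphi_g^t\circ\varphi^{-t}$ for a constant $t$, so it is an open embedding into $\Omega(g)$. Its image contains $S$. By Lemma II.3 we may mollify $g$, so we now assume that $g$ is smooth, with compact support in $E^\times$.

*The time-$T$ map.* For $T\ge L$, the map $J:=\varphi_g^{-T}\circ\Pi^T$ is a fibre-preserving diffeomorphism of $E$. It is the identity near $\{\|x\|\le\varepsilon\}$ for some $\varepsilon\in(0,1)$, and $D_\eta\subseteq\operatorname{int}J(D)$ for some $\eta>0$. Let $\kappa$ be a radial diffeomorphism that equals $x/\varepsilon$ near $\{\|x\|\le\varepsilon\}$ and the identity outside $D_\eta$. Then
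$$G(x):=\kappa(J(\varepsilon x))$$
maps $\{1\le\|x\|\le1/\varepsilon\}$ diffeomorphically onto $\varphi_g^{-T}(D)\setminus\operatorname{int}D$.

These two sets are fundamental domains, for $\varepsilon\Pi^T$ on $E^\times$ and for $\varphi_g^T$ on $\Omega(g)$ respectively. The map $G$ is the identity near the inner boundary and equals $\varphi_g^{-T}\circ\varepsilon\Pi^T$ near the outer one. So it extends to a diffeomorphism $E^\times\to\Omega(g)$ with $G\circ\varepsilon\Pi^T=\varphi_g^T\circ G$. Precompose $G$ with $x\mapsto\|x\|^{\beta-1}x$, where $e^{-\beta T}=\varepsilon$. Then $\hat\varphi^t:=G^{-1}\circ\varphi_g^t\circ G$ satisfies $\hat\varphi^T=\Lambda^T$.

In particular $\hat\varphi$ commutes with $\Lambda^T$, so its field satisfies $\hat f\circ\Lambda^T=\Lambda^T\circ\hat f$. This gives $\hat f\in\mathfrak X$. The left-hand side of (5) is $T$-periodic in $t$ and $\Lambda^T$-invariant in $x$, so it is bounded. Let $h_1$ be the composition of the conjugacies above. Each of them respects (b).

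*Property (a).* Write a point of $D\setminus A$ as $x=\varphi^t(z)$ with $z\in S$ and $t\geq 0$. In the absence of finite-time convergence, $x\to A$ if and only if $t\to\infty$. By (5) and compactness of $h_1(S)$, this happens if and only if $h_1(x)\to A$. As $h_1(S)$ meets every orbit, (5) also shows that the image contains a punctured neighbourhood of $A$. Finally, if $\varphi$ is a flow, the image is invariant and hence equals $E^\times$. ∎

Call a compact set $Z\subseteq A$ *$(m,L)$-sparse* if, for each $\theta\in A$, at most $m$ times $t\in[0,L]$ satisfy $\theta\cdot t\in Z$. What matters below is that $m$ does not depend on $L$. The induction on dimension is modelled on [11], [12].

**Lemma II.5** (Sparse sets). *Let $\dim A\le d$ and let $C\subseteq A\setminus P_L$ be compact. Then there is a $(d+1,L)$-sparse set $Z$ with $C\subseteq Z\cdot\mathbb R$.*

*Proof.* A *section* is a compact set $X$ such that $(z,t)\mapsto z\cdot t$ is injective on some $X\times[-\delta,\delta]$. Every non-equilibrium $\theta$ lies in a section for which $X\cdot[-\delta,\delta]$ is a neighbourhood of $\theta$ [14, Ch. V]. Then $Y\cdot I$ is open for every small relatively open $Y\subseteq X$ near $\theta$ and every open interval $I$. If $\theta\notin P_L$, shrinking $X$ makes it $(1,L)$-sparse.

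We prove the following by induction on $k$. *If $C\subseteq A\setminus P_L$ is compact and $C\cdot\mathbb R$ meets every section in dimension at most $k$, then $C\subseteq\operatorname{int}(Z\cdot\mathbb R)$ for some $(k+1,L)$-sparse $Z$.* For $k=-1$ the set $C$ is empty, and $k=d$ gives the lemma.

By compactness and the separation theorem of dimension theory [15, Ch. III], there are sets $Y_1,\dots,Y_p$ as above, lying in $(1,L)$-sparse sections, such that
$$C\subseteq\bigcup_iY_i\cdot(-1,1),\qquad \dim\big(\partial Y_i\cap C\cdot\mathbb R\big)\le k-1 .$$
Boundaries are taken inside the sections. Put $C^+:=C\cdot[-p(L+1),p(L+1)]$ and $C':=\bigcup_i(\partial Y_i\cap C^+)$.

For a section $X$ and a short closed interval $I$, the set $X\cap\big((\partial Y_i\cap C^+)\cdot I\big)$ is homeomorphic to a compact subset of $\partial Y_i\cap C^+$. By the countable sum theorem [15, Ch. III], $C'\cdot\mathbb R$ meets $X$ in dimension at most $k-1$. So there is a $(k,L)$-sparse set $Z'$ with $C'\subseteq O:=\operatorname{int}(Z'\cdot\mathbb R)$. Define
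$$Z_i:=\big(\operatorname{cl}(Y_i)\cap C^+\big)\setminus\Big(O\cup\bigcup_{j<i}Y_j\cdot(-L-1,L+1)\Big).$$
Each $Z_i$ is a compact subset of $Y_i$, and $Z_i$ misses $Z_j\cdot[-L,L]$ for $j<i$.

The orbit of any $\theta\in C\setminus O$ meets some $Z_i$. To see this, move $\theta$ along its orbit into some $Y_i$. If the point reached is not in $Z_i$, move it, by a time of absolute value less than $L+1$, into some $Y_j$ with $j<i$, and repeat. The process ends after at most $p$ moves and never leaves $C^+$.

Finally, enlarge each $Z_i$ to a compact neighbourhood in $Y_i$, keeping the disjointness above. The union of these neighbourhoods is $(1,L)$-sparse. Adding $Z'$ completes the induction. ∎

Short closed orbits meet no sparse set, so they need a separate argument. This is the only place where $n$ is restricted.

**Lemma II.6** (Closed orbits). *Let $A$ be a single closed orbit, let $n\notin\{4,5\}$, and let $f\in\mathfrak X$ be smooth with a flow satisfying (5). Then there are constants $c'$ and $K'$ and a path from $f$ to $-x$ that consists of $c'$-stable fields bounded by $K'\|x\|$.*

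*Proof.* We first find a smooth $v:E^\times\to\mathbb R$ with $v\circ\varphi_f^t=v-t$ whose restriction to each fibre has no critical points. Over an equilibrium, take the crossing time of $\Sigma$ from Lemma II.3.

Over an orbit of period $p$, the map $\varphi_f^p$ generates a free, proper, cocompact action on $E_\theta\setminus\{0\}$, by (5). The quotient is a closed $n$-manifold. It has a submersion onto $\mathbb R/p\mathbb Z$ that induces this cyclic covering, for the following reasons.

- For $n\le2$ it is a union of circles, a torus or a Klein bottle.
- For $n=3$ its fundamental group is $\mathbb Z$. By prime decomposition and the Poincaré conjecture [16], it is an $\mathbb S^2$-bundle over the circle.
- For $n\ge6$ we use the theorem of Browder and Levine [17]. A closed smooth manifold of dimension at least $6$, with fundamental group $\mathbb Z$ and finitely generated homotopy groups, fibres over the circle with connected fibre.

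Lift the submersion to $E_\theta\setminus\{0\}$ so that $v\circ\varphi_f^p=v-p$, and extend it along the flow.

By (5), $v-r$ is bounded, so $v$ is a proper submersion on each punctured fibre. Hence $\Delta_\theta:=\{x\in E_\theta\setminus\{0\}:v(x)\le0\}\cup\{0\}$ is a compact contractible submanifold whose boundary is a homotopy sphere. It is a smooth disc, by the h-cobordism theorem for $n\ge6$ [18] and by the Schoenflies theorem for $n\le3$.

For $n\notin\{4,5\}$, the space of smooth discs in $\mathbb R^n$ with $0$ in their interior is connected and simply connected. This follows from work of Smale and Cerf [19], see [9, Sec. 3]. So the family $\Delta_\theta$ can be deformed to the family of unit discs. Isotopy extension gives fibre-preserving diffeomorphisms $k_s$, supported in a compact subset of $E^\times$, with $k_0=\mathrm{id}$ and $k_1(S)=\{v=0\}$.

The path now has three parts.

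(i) Pull $f$ back by $k_s$. This increases the stability constant by at most $2\sup|r\circ k_s-r|$. The final field satisfies $\dot r\le-\delta$ on a collar $\{|r|\le\eta\}$, for some $\delta\in(0,1]$.

(ii) Interpolate linearly, inside the collar, to a field $g$ that equals $-x$ near $S$, keeping $\dot r\le-\delta$ there. A trajectory crosses the collar at most once, in time at most $2\eta/\delta$. So the stability constant at most doubles, up to the additive term $2\eta/\delta$.

(iii) For $\ell\ge0$, take the field that equals $e^{\ell}g(e^{-\ell}x)$ for $r\ge\ell$, equals $-x$ for $|r|\le\ell$, and equals $e^{-\ell}g(e^{\ell}x)$ for $r\le-\ell$. Trajectories visit these regions in this order, so the constant at most doubles again. As $\ell\to\infty$, these fields converge to $-x$ in $\mathfrak X$.

The linear bound is uniform in all three parts. ∎

*Proof of Theorem II.2.* From now on, $f$ denotes the field $\hat f$ of Lemma II.4, which is $c$-stable. It suffices to join $f$ to $-x$ in $\mathcal T$. Lemma II.3 then gives a smooth conjugacy $H:E^\times\to E^\times$ from $\hat\varphi$ to $\Lambda$. By (5), $r\circ H-r$ is bounded, so $H$ extends to a homeomorphism of $E$. Then $h:=H\circ h_1$ has all the stated properties.

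We start with *(I)*. Put $d:=\dim A$, $m:=2(d+1)$ and
$$L(c'):=(m+1)(c'+1)+2,\qquad L_0:=L(c).$$

*Step 1: dwell time.* Consider a possibly time-varying field $g$ over an orbit segment in $A$. Call it *$c'$-good* if, over every subsegment of length $t\le2L(c')$, it carries $D_a$ into $D_{a+c'+1-t}$ for all $|a|\le2L(c')$.

Let $g$ be $c'$-good and bounded by $K\|x\|$ over a segment of length at least $L(c')$. Let $w\ge0$ be a continuous function on this segment. Suppose that on each subsegment of length at most $2L(c')$, the function $w$ vanishes outside $m$ intervals of total length at most $1/(K+1)$. We claim that $g-wx$ carries $D$ into $\operatorname{int}D$ over the segment, however large $w$ is.

By subdividing, we may assume that the length $t$ lies in $[L(c'),2L(c')]$. Track an upper bound $a$ for $r$, starting from $a=0$. One of the $m$ intervals, of length $\tau$, adds $K\tau$. One of the at most $m+1$ complementary intervals, of length $\tau$, adds $c'+1-\tau$. The bound stays in $[-2L(c'),2L(c')]$, and its final value is at most
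$$(m+1)(c'+1)+1-t\le-1 .$$
This proves the claim.

*Step 2: short closed orbits.* For each orbit $\gamma\subseteq P_{2L_0}$, Lemma II.6 gives a path $g_s$, $s\in[0,1]$, over $\gamma$, with a constant $c_\gamma$. The difference between $g_s$ and $(1-s)f-sx$ vanishes for $s=0,1$. Extend it continuously to $[0,1]\times E^\times$, keeping this property. Then cut it off outside a large compact set, mollify it, and add $(1-s)f-sx$ back.

The result is a path $g^\gamma_s$ in $\mathfrak X$ from $f$ to $-x$, over all of $A$, with a uniform linear bound. Over $\gamma$ it is as close to $g_s$ as we wish on any given compact set. Goodness involves only bounded times and compact sets of spheres, and $g_s$ satisfies it with a margin of $1$. So by continuous dependence we can choose the approximation, an open set $N_\gamma\supseteq\gamma$ and $\delta_\gamma>0$ with the following property. Over any orbit segment in $N_\gamma$, the field $g^\gamma_{s(t)}$ is $c_\gamma$-good whenever $s(t)$ is continuous with oscillation at most $\delta_\gamma$.

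The open sets $\{\theta:\theta\cdot[0,2L_0]\subseteq N_\gamma\}$ cover $P_{2L_0}$. Select a finite subcover and index its data by $i=1,\dots,q$, where $q=0$ if $P_{2L_0}$ is empty. Each orbit in $P_{2L_0}$ then lies in some $N_i$. Let $K$ be a linear bound for $f$ and all $g^i_s$, and put
$$L_*:=\max\{L_0,L(c_1),\dots,L(c_q)\}.$$

*Step 3: separation.* A component of a compact metric space has arbitrarily small clopen neighbourhoods. The components of $P_{2L_*}$ are orbits, so there is a partition into clopen, hence invariant, sets
$$P_{2L_*}=Q_0\sqcup Q_1\sqcup\dots\sqcup Q_q$$
with $Q_0\cap P_{2L_0}=\varnothing$ and $Q_i\subseteq N_i$ for $i\ge1$. Choose disjoint open sets $O_i'\supseteq Q_i$ in $A$, with $O'_i\subseteq N_i$ for $i\ge1$. Put
$$O_i:=\{\theta:\theta\cdot[-2L_*,2L_*]\subseteq O_i'\}\supseteq Q_i .$$

For $i\ge1$ there is a continuous $\rho_i:A\to[0,1]$ that equals $1$ near $Q_i$, vanishes off $O_i$, and oscillates by at most $\delta_i$ on segments of length $2L_*$. To obtain it, take a bump function that equals $1$ near $Q_i$ and is supported in $\{\theta:\theta\cdot[-R,R]\subseteq O_i\}$. Average it along the flow over $[-R,R]$, with $R$ large. Define
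$$F_u:=f+\sum_{i=1}^q\big(g^i_{u\rho_i}-f\big),\qquad u\in[0,1].$$
Then $F_0=f$, and $F_1=-x$ over the complement of $C:=\operatorname{cl}\{\sum_i\rho_i<1\}$. The set $C$ misses $Q_1,\dots,Q_q$.

*Step 4: pulses.* Let $Z$ be $(d+1,L)$-sparse. By compactness, $Z$ has a neighbourhood that each segment of length $L$ visits only during $d+1$ time intervals of total length at most $1/(2K+2)$. A *pulse function* for $Z$ is a continuous nonnegative function that is positive on $Z$ and vanishes off such a neighbourhood.

Apply Lemma II.5 to the flow on $Q_0$ with $L=2L_0$. This gives a pulse function $w_0$ that vanishes off $O_0$ and is positive somewhere on each orbit in $Q_0$. The compact set $C\setminus(\{w_0>0\}\cdot\mathbb R)$ then misses $P_{2L_*}$. Applying Lemma II.5 to it with $L=2L_*$ gives a second pulse function $w_1$.

The sum $w:=w_0+w_1$ is positive somewhere on every orbit through $C$. By compactness there are $R,\delta>0$ with
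$$\int_{-R}^{R}w(\theta\cdot t)\,dt\ge\delta\qquad\text{for all }\theta\in C. \tag{6}$$

*Step 5: the path.* We claim that $F_u-swx$ is trapping for all $u\in[0,1]$ and $s\ge0$. Take an orbit segment with length in $[L_*,2L_*]$.

- If it meets $O_i$ for some $i\ge1$, it lies in $O_i'$. There $w=w_1$, and $F_u=g^i_{u\rho_i}$ is $c_i$-good. So Step 1 applies with $c'=c_i$.
- Otherwise $F_u=f$ over the segment. Each subsegment of length at most $2L_0$ carries at most $d+1$ pulses of $w_0$ and $d+1$ pulses of $w_1$. So Step 1 applies with $c'=c$.

This proves the claim, and so $f$ is joined in $\mathcal T$ to $F_1-swx$ for every $s\geq 0$.

Now let $\lambda\in[0,1]$. Along the field $\lambda(F_1-swx)-(1-\lambda)x$ we have
$$\dot r\le-1+\lambda\big((K+1)\mathbf 1_C-sw\big).$$
Integrating (6) along an orbit gives
$$\int_0^t\mathbf 1_C(\theta\cdot\tau)\,d\tau\le2R+\frac{2R}{\delta}\int_0^tw(\theta\cdot\tau)\,d\tau .$$
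Choose $s=2R(K+1)/\delta$. Then all these fields are $2R(K+1)$-stable, which completes the path to $-x$.

For *(II)*, take $m=1$. The minimal factor has no closed orbits, so it has a $(1,2L(c))$-sparse section whose flow box has nonempty interior. By minimality, this section meets every orbit. Its preimage in $A$ is $(1,2L(c))$-sparse and also meets every orbit. Let $w$ be a pulse function for the preimage. Then (6) and Step 5 apply with $F_u=f$ and $C=A$. ∎

**Remark II.1** (The dimensions 4 and 5). For $n=5$ and $A$ a point, the conclusion of the theorem, including (b), would imply the smooth four-dimensional Poincaré conjecture [3, Prop. 1]. We do not know whether the restriction on $n$ is needed for a merely continuous $h$. It disappears if two extra states are allowed. Indeed, $\hat f$ commutes with $\Lambda^T$ and is therefore globally Lipschitz along fibres. So, under the other hypotheses of (I), the theorem applies to the field $(\hat f(x),-z)$ on $E\oplus\mathbb R^2$.

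## III. Examples

### A.

For (1) with $f$ locally Lipschitz and $\omega$ of irrational slope, Theorem II.2 applies for every $n$. No Diophantine condition is needed, and $\partial_yf(\theta,0)$ may vanish identically.

More generally, consider $\dot y=f(t,y)$ with $f(t,0)=0$. Let $f$ be globally Lipschitz in $y$, uniformly in $t$, and uniformly continuous on $\mathbb R\times\{\|y\|\le R\}$ for each $R$. Suppose that the origin is uniformly globally asymptotically stable. The closure of the time translates of $f$ is a compact flow, and the stability estimate passes to all its members. Its product with an irrational torus flow satisfies (II). We obtain homeomorphisms $z=h(t,y)$ of $\mathbb R^n$ with
$$\dot z=-z,\qquad \alpha_1(\|y\|)\le\|h(t,y)\|\le\alpha_2(\|y\|),$$
where $\alpha_1,\alpha_2\in\mathcal K_\infty$ do not depend on $t$. This is a counterpart of Palmer's theorem [7] for stable systems, with no dichotomy.

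If $f$ is almost periodic but not periodic, the torus factor is not needed. Then $h$ is almost periodic, with frequencies in the module generated by those of $f$.

### B.

Let $A$ be a compact, boundaryless, asymptotically stable invariant submanifold of codimension $n\geq1$ for a complete smooth vector field. Suppose that it has a smooth asymptotic phase, that is, a smooth retraction $B\to A$ commuting with the flow.

Choose a tubular neighbourhood whose projection is this retraction. Let $\Pi$ be parallel transport for a metric connection on the normal bundle $E$. Assumption II.1 holds on a positively invariant neighbourhood of $A$. Under (I) or (II), the formula $h=\Lambda^{-t}\circ h\circ\varphi^t$ extends the resulting conjugacy to a homeomorphism $B\to E$. The generator of $\Lambda$ is the horizontal lift of the dynamics on $A$ plus $-\tfrac12\nabla d(\cdot,A)^2$. So in this setting the canonical system proposed in [4] is correct, once the motion along $A$ is added.

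Hyperbolic closed orbits are countable in number. For $n\notin\{4,5\}$, case (I) therefore includes all Kupka-Smale flows on $A$. It also includes skew products over fractal hyperbolic attractors, which are not manifolds.

### C.

A linear flow on $\mathbb T^2$ with rational slope consists of a circle of periodic orbits, so it violates (I). Here linearization can indeed fail. After an automorphism of the torus and a constant rescaling of time, we may take $\omega=(1,0)$.

**Theorem III.1** (A stable torus that is not linearizable). *Let $n\ge6$ and $\omega=(1,0)$. There is a locally Lipschitz $f$, which is $C^\infty$ off $y=0$, such that $\mathbb T^2\times\{0\}$ is globally exponentially stable for (1). Yet no homeomorphism between neighbourhoods of this torus, taking it to itself, conjugates (1) to a system $\dot\theta=\omega$, $\dot z=M(\theta)z$ with $M$ continuous.*

*Proof.* Let $N\cong\mathbb S^1\times\mathbb S^{n-1}$ be the quotient of $\mathbb R^n\setminus\{0\}$ by $y\mapsto e^{-1}y$. Let $\mathcal G$ be the group of diffeomorphisms of $\mathbb R^n\setminus\{0\}$ that preserve the orientation and each end. We write $\mathbb D^k$ for the closed unit disc and use two consequences of classical results.

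(i) *The image of $\pi_0\mathrm{Diff}(N)$ in $\pi_0\mathrm{Homeo}(N)$ is infinite.* For $n\geq 6$, the group $\pi_0\mathrm{Diff}_\partial(\mathbb S^1\times \mathbb D^{n-1})$ contains an infinite direct sum of copies of $\mathbb Z/2$ [20, Cor. 5.5], see also [21, Sec. 1]. Extension by the identity maps this group to $\pi_0\mathrm{Diff}(N)$. By isotopy extension, the kernel is a quotient of the fundamental group of the space of framed embedded circles in $N$. By general position, that fundamental group maps onto $\mathbb Z$ with finite kernel. Hence $\pi_0\mathrm{Diff}(N)$ is infinite.

By smoothing theory, the kernel of $\pi_0\mathrm{Diff}(N)\to\pi_0\mathrm{Homeo}(N)$ is a quotient of the fundamental group of a space of sections over $N$ with fibre $\mathrm{Top}(n)/\mathrm O(n)$. This fibre has finite homotopy groups up to degree $n+1$, so the kernel is finite [22], [23, Essay V].

(ii) *The group $[\mathbb S^1,\mathcal G]$ of free homotopy classes is finite.* By uniqueness of collars, restriction to the unit sphere identifies $\mathcal G$, up to weak equivalence, with a union of components of the space $\mathcal E$ of degree-one embeddings $\mathbb S^{n-1}\to\mathbb R^n\setminus\{0\}$. Each embedded sphere bounds a disc [18], so $\pi_0\mathrm{Diff}^+(\mathbb S^{n-1})$ maps onto $\pi_0\mathcal E$. Restricting embedded discs to their boundaries gives an exact sequence
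$$\pi_1\mathrm{SO}(n)\to\pi_1\mathcal E\to\pi_0\mathrm{Diff}_\partial(\mathbb D^n).$$
Both mapping class groups here are groups of homotopy spheres [19], which are finite [24]. So $\pi_0\mathcal G$ and $\pi_1\mathcal G$ are finite.

*Construction.* Let $\Gamma\subseteq\mathcal G$ be the centralizer of $y\mapsto e^{-1}y$. Its elements descend to a subgroup of finite index in $\mathrm{Diff}(N)$. For $\psi\in\Gamma$, the maps $k^\psi_\tau(y):=e^{-\tau}\psi(e^\tau y)$ form a loop in $\mathcal G$, parametrized by $\tau\in\mathbb R/\mathbb Z$. The map $\psi\mapsto[k^\psi]$ is a homomorphism, and by (ii) its kernel has finite index. By (i), this kernel contains some $\psi$ whose induced map $\bar\psi$ on $N$ is not topologically isotopic to the identity.

Choose a smooth family $k_{\tau,s}\in\mathcal G$, for $(\tau,s)\in\mathbb R/\mathbb Z\times[0,1]$, that equals the identity near $s=0$ and $k^\psi_\tau$ near $s=1$. Set $k_{\tau,s}(0):=0$ and
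$$\varphi^t(\tau,s,y):=\Big(\tau+t,\ s,\ k_{\tau+t,s}\big(e^{-t}k_{\tau,s}^{-1}(y)\big)\Big).$$
The last component equals $e^{-t}y$ both near $s=0$ and near $s=1$. So $\varphi$ is a flow on $\mathbb T^2\times\mathbb R^n$, smooth off $y=0$, and the torus is globally asymptotically stable.

Apply Lemma II.4 with an integer $T$. No mollification is needed, so the coordinate change is smooth in all variables off $y=0$. The new field satisfies $\hat f(\theta,e^{-T}y)=e^{-T}\hat f(\theta,y)$ and is therefore locally Lipschitz on $\mathbb T^2\times\mathbb R^n$. By (5), the torus is globally exponentially stable. We take $f:=\hat f$, and it remains to show that $\varphi$ is not linearizable.

*The obstruction.* A linear system locally conjugate to $\varphi$ is asymptotically stable, and hence exponentially stable. It is joined to $-z$ in $\mathcal T$, first through $M-sI$ up to a large $s$ and then along a straight line. By Lemma II.3 it is conjugate to $\Lambda$.

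So suppose that $\varphi$ is locally conjugate to $\Lambda$, and extend the conjugacy along the flow to all of $\mathbb T^2\times\mathbb R^n$. For both flows, a fibre consists exactly of the points asymptotic to one point of the torus. Hence the conjugacy maps fibres onto fibres. Over the circle $\tau=0$ it gives a loop $h_s$ of homeomorphisms of $\mathbb R^n\setminus\{0\}$, with $h_1=h_0$.

Comparing time-one maps shows that $h_s\circ k_{0,s}$ commutes with $y\mapsto e^{-1}y$. These maps descend to an isotopy of $N$ from $\bar h_0$ to $\bar h_0\circ\bar\psi$. This contradicts the choice of $\psi$. ∎

## IV. Discussion

For stable skew products over finite-dimensional attractors, with $n\notin\{4,5\}$, linearization can fail only if there is a continuous family of closed orbits of bounded period. Theorem III.1 shows that such failures occur for every $n\geq6$.

This has a bearing on learning linear models. By Lemma II.4, every system in our class is linearizable as a sampled system, for all sufficiently long sampling periods. A fitted discrete-time linear model can thus be exact although no continuous-time linearization exists.

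Several questions remain. The field in Theorem III.1 is only Lipschitz at the torus, and we do not know whether there is an asymptotically stable counterexample that is $C^1$ there. We have not treated resonant tori with $n\le5$. Finally, a continuous asymptotic phase is necessary for conjugacy to $\Lambda$, whereas Section III-B assumes a smooth one. The normally hyperbolic theory [5], [6] needs no such assumption, and it would be useful to know how far it can be weakened here.
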